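# On the Shannon Cipher System With a Guessing Wiretapper and a Decipherer of Limited Memory

Claude

*Autonomous unpublished manuscript*

*Abstract* – A wiretapper who must guess $N$ letters of a discrete memoryless source $P^*$ within distortion $\Delta$ can search the keys or can disregard the cryptogram. Haroutunian's guessing rates are built from the better of these attacks, $\min(R_K,R(P,\Delta))$. We determine exactly how far the attacks can be improved when the legitimate decipherer has limited memory, consults the cryptogram freely, and cannot read back its own output. If it makes at most one read per key bit on average and stores $\mu N+o(N)$ bits, the minimum is replaced by

$$\inf_{p/j\in[0,1]}\Big[\Big(1-\frac pj\Big)R_K+\frac pj\,R\Big(P,\frac{j\Delta}{p}\Big)+\Big(1-\frac1j\Big)\mu\Big].$$

The known attacks are the fractions $0/1$ and $1/1$. Every other reduced fraction is indispensable for some parameters, already for a binary source. When $R_K=R(P^*,\Delta)>0$, such a decipherer can retain the unrestricted security exactly when $\mu\ge R(P^*,\Delta)-R(P^*,2\Delta)$. We also find the exact rates for memory $o(N)$ and any fixed average number $\tau\geq1$ of reads per key bit. For $\Delta>0$ and $0<R_K\le R(P^*,\Delta)$, they are strictly below the unrestricted rates.

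## I. Introduction

We ask what resources a cipher needs in order to resist approximate guessing in Shannon's secrecy system [1]. The sender and the receiver share a random key. The wiretapper sees the cryptogram and submits reproductions of the message, one after another, until one is accurate enough or the allowed number of attempts is used up. In our version of the system, the receiver has a limited number of accesses to the key and a limited memory in which to keep what it has read.

The study of guessing goes back to Massey [2] and Arikan [3]. Arikan and Merhav introduced a distortion criterion [4], and Merhav and Arikan solved the cipher problem for exact reconstruction [5]. Haroutunian [6] combined the two settings, added a limit on the number of guesses and a reliability requirement, and expressed the rates through the better of key search and blind guessing. The same alternative was established for list secrecy by Schieler and Cuff [7], and for the probability of one successful guess by Issa and Wagner [8] and by Weinberger and Merhav [9]. These three papers also allow distortion at the receiver. None of these results limits the memory of the cipher. Merhav [10] considered finite-state encrypters, but under perfect secrecy.

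Against limited memory there are further attacks. The wiretapper may guess an intermediate state of the decipherer, run it for a while on guessed key bits, and spend all the permitted distortion on the rest of the message. Cutting a computation at its states is the method of Borodin and Cook [11]. The closest results we know concern minimum distance of codes:

- Zyablov and Sidorenko [12] and Lafourcade and Vardy [13] bounded trellis complexity from below. The threshold in our Corollary 2 has the form of the partition bound of [13].
- Forney [14] and Kudryashov and Zakharova [15] obtained block codes from convolutional codes. Our formula for small memory and one read per key bit parallels Forney's relation between the two classes.
- Bazzi and Mitter [16] showed that encoders with linear time and sublinear space cannot produce asymptotically good codes. Our Corollary 3 is a secrecy counterpart of this fact.

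Our aim is to find the exact guessing rates, with matching attacks and ciphers, for every discrete memoryless source, distortion level and reliability. We do so in two cases: one read per key bit with arbitrary memory, and any fixed number of reads per key bit with sublinear memory. The ciphers are obtained by random choice and are not claimed to be computationally efficient. The case of repeated reads together with linear memory remains open.

## II. Definitions

Logarithms and exponentials are to base 2, and $[m]=\{1,\dots,m\}$.

The message $\mathbf X$ consists of $N$ independent letters with probability distribution (PD) $P^*$, which is positive on a finite alphabet $\mathcal X$ with $|\mathcal X|\ge2$. The key $\mathbf U$ is uniform on $\{0,1\}^K$ and independent of $\mathbf X$, and $K/N\to R_K\in(0,\infty)$. The cryptogram is $W=f_N(\mathbf X,\mathbf U)$.

The reproduction alphabet $\hat{\mathcal X}$ is finite. The measure $d:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$ satisfies $\min_{\hat x}d(x,\hat x)=0$ for every $x$, and its largest value is $d_{\max}$. For vectors,
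$$d(\mathbf x,\hat{\mathbf x})=N^{-1}\sum_{n=1}^N d(x_n,\hat x_n).$$

A *$(T,S)$-decipherer* passes through states $\sigma_0,\dots,\sigma_T\in\{0,1\}^S$, where $\sigma_0=0$.

- At step $t\ge1$ it chooses an address $k\in[K]$ as a function of $(w,t,\sigma_{t-1})$ and reads $u_k$. It then computes $\sigma_t$ as a function of $(w,t,\sigma_{t-1},u_k)$.
- At each step $t\ge0$ it writes a list, possibly empty, of pairs (position, letter). The list is a function of $(w,t,\sigma_t)$.
- If $w=f_N(\mathbf x,\mathbf u)$, every position $n$ is written exactly once, with the letter $x_n$.

All these functions are arbitrary. In particular, the reads may be adaptive and the letters may be written in any order. Only the state carried between steps is charged, and the output cannot be read back.

A sequence of ciphers is of *class $(\tau,\mu)$* if it has $(T,S)$-decipherers with
$$T\le\tau K,\qquad \limsup_{N\to\infty} S/N\le\mu .$$
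Class $(1,\mu)$ includes the devices with memory rate $\mu$ that receive the key as a stream and cannot return to earlier bits. Every decipherable sequence of ciphers is of class $(1,R_K)$, since the decipherer may store the whole key.

A *guessing strategy* assigns to each $w$ an ordered list of $L(N)$ vectors from $\hat{\mathcal X}^N$, with repetitions allowed. Let $G_N(\mathbf x,w)$ be the index of the first vector within distortion $\Delta$ of $\mathbf x$, or $L(N)+1$ if there is none.

Given a reliability $E>0$, a pair $(R_L,R)$ is *achievable* for the wiretapper if every sequence of ciphers of class $(\tau,\mu)$ admits strategies with
$$\limsup N^{-1}\log L(N)\le R_L,\qquad \limsup N^{-1}\log \mathsf E\,G_N(\mathbf X,W)\le R,$$
and, for all large $N$,
$$\Pr\{G_N(\mathbf X,W)>L(N)\}\le\exp\{-NE\}.\tag{1}$$
The set of achievable pairs is denoted by $\mathcal R_G^{\tau,\mu}$. Its dependence on $P^*,R_K,E,\Delta$ is suppressed.

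In [6] the rates are specified by equalities, and the error requirement is written for each cryptogram. We use upper bounds and the overall error probability, so our regions are quadrants, each determined by its corner point.

We write $D(P\|P^*)$ for divergence and $I_{P,Q}(X\wedge\hat X)$ for mutual information, and put
$$\alpha(P^*,E)=\{P:D(P\|P^*)\le E\},\qquad R(P,\Delta)=\min_{Q:\ \mathsf E_{P,Q}d\le\Delta}I_{P,Q}(X\wedge\hat X).$$
Finally, let
$$\varphi_P(s)=sR(P,\Delta/s)\quad(0<s\le1),\qquad\varphi_P(0)=0.$$
This is the rate of blind guessing on a fraction $s$ of the letters when all other letters are known.

## III. Formulation of the Results

For $\mu\ge0$ define
$$V_{1,\mu}(P)=\inf_{j\ge1,\ 0\le p\le j}\Big[\Big(1-\frac pj\Big)R_K+\varphi_P\Big(\frac pj\Big)+\Big(1-\frac1j\Big)\mu\Big],\tag{2}$$
where $p$ and $j$ are integers.

For $\tau\ge1$ let $q=\lfloor\tau\rfloor$, $\theta=\tau-q$ and $\psi_\tau(s)=(1-\theta)s^q+\theta s^{q+1}$. Thus $\psi_\tau(s)=s^\tau$ for integer $\tau$. Define
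$$V_{\tau,0}(P)=\min_{0\le s\le1}\big[(1-\psi_\tau(s))R_K+\varphi_P(s)\big].\tag{3}$$
The two definitions agree at $(\tau,\mu)=(1,0)$. With a function $V$ we associate the region
$$\widetilde{\mathcal R}(V)=\Big\{(R_L,R):\ R_L\ge\max_{P\in\alpha(P^*,E)}V(P),\quad R\ge\max_{P\in\alpha(P^*,E)}[V(P)-D(P\|P^*)]\Big\}.$$

**Theorem 1.** *For every source and distortion measure as in Section II, and all $R_K>0$, $E>0$, $\Delta\ge0$ and $\mu\ge0$,*
$$\mathcal R_G^{1,\mu}=\widetilde{\mathcal R}(V_{1,\mu}).$$

**Theorem 2.** *For the same sources, distortion measures, $R_K$, $E$ and $\Delta$, and every $\tau\ge1$,*
$$\mathcal R_G^{\tau,0}=\widetilde{\mathcal R}(V_{\tau,0}).$$

The attacks use no restriction on the encipherer. In the optimal ciphers it nevertheless obeys the same bounds as the decipherer, with free access to $\mathbf x$ in place of $w$.

**Corollary 1.** *If $\mu\ge R_K$, or if $\Delta=0$, then $V_{1,\mu}(P)=\min(R_K,R(P,\Delta))$.*

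Indeed, the terms of (2) with $j=1$ are $R_K$ and $R(P,\Delta)$. If $\mu\ge R_K$, every term with $p<j$ is at least $R_K$, and every term with $p=j$ is at least $R(P,\Delta)$. If $\Delta=0$, then $\varphi_P$ is linear.

The first case is that of unrestricted ciphers and gives the corner point of [6]. The second shows that exact reconstruction, as in [5], needs no linear memory. With positive distortion this changes.

**Corollary 2.** *Let $0<R_K\le R(P^*,\Delta)$ and $E>0$. The region $\mathcal R_G^{1,\mu}$ equals the unrestricted region if and only if*
$$\mu\ \ge\ \sup_{j\ge2}\frac{R_K-R(P^*,j\Delta)}{j-1}.\tag{4}$$
*For $R_K=R(P^*,\Delta)$ the threshold is $R(P^*,\Delta)-R(P^*,2\Delta)$.*

To see this, note that the unrestricted corner is $(R_K,R_K)$. Since $V_{1,\mu}\le R_K$, this corner is retained exactly when $V_{1,\mu}(P^*)=R_K$, that is, when
$$p\,[R_K-R(P^*,j\Delta/p)]\le(j-1)\mu\qquad(1\le p\le j).$$
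Taking $p=1$ gives (4). Conversely, assume (4) and put $k=\lceil j/p\rceil$. The left side is at most
$$p\,[R_K-R(P^*,k\Delta)]\le p(k-1)\mu\le(j-1)\mu.$$
The last assertion follows from convexity of $R(P^*,\cdot)$.

**Corollary 3.** *Let $\Delta>0$ and $0<R_K\le R(P^*,\Delta)$. For every finite $\tau\geq1$, both corner rates of $\mathcal R_G^{\tau,0}$ are at most $(1-\psi_\tau(\Delta/d_{\max}))R_K$. This is strictly less than their unrestricted value $R_K$.*

It suffices to take $s=\Delta/d_{\max}$ in (3), where $\varphi_P(s)=0$.

For an example, take the uniform binary source with Hamming distortion, and let $0<R_K<1$. The PD $P^*$ maximizes $R(P,\cdot)$, so both corner rates equal $V(P^*)$ for every $E$. Put $\Delta_0=1-2^{R_K-1}$ and let $0<\Delta<\Delta_0$. The convex function $g(s)=(1-s)R_K+\varphi_{P^*}(s)$ has derivative $1-R_K+\log(1-\Delta/s)$ for $s>2\Delta$. Its unique minimum is therefore at $s=\Delta/\Delta_0$, and
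$$V_{1,0}(P^*)=R_K+\Delta\log(2^{1-R_K}-1).$$
For $R_K=0.5$ and $\Delta=0.11$, sublinear memory lowers the guessing rate from $0.5$ to about $0.360$. A memory of about $0.260N$ bits is necessary and sufficient to restore it.

**Corollary 4.** *For this binary source, any $R_K\in(0,1)$ and any reduced fraction $p/j\in(0,1)$, there are $\Delta,\mu>0$ for which deleting the term $(p,j)$ from (2) strictly increases the infimum at $P^*$.*

Take $\Delta=\Delta_0p/j$, so that $p/j$ is the unique minimizer of $g$. Terms with a larger denominator exceed the term $(p,j)$ by at least $\mu/(j(j+1))$. The other competing terms are finite in number and have strictly larger values of $g$, so they also exceed it when $\mu$ is small.

## IV. Proof of Theorems 1 and 2

We begin with the standard facts that will be used, all of which are in [17, Chs. 2, 7 and 9].

There are at most $(n+1)^{|\mathcal X|}$ types of length $n$. The class $\mathcal T_P^n$ of vectors of type $P$ has size $\exp\{nH_P(X)\}$ and probability $\exp\{-nD(P\|P^*)\}$, each up to a factor between $(n+1)^{-|\mathcal X|}$ and $1$. At most $\exp\{nH(X|\hat X)\}$ vectors have a prescribed joint type with a given reproduction vector.

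The function $R(P,\Delta)$ is convex and nonincreasing in $\Delta$, uniformly continuous in $(P,\Delta)$, and at most $c=\log|\mathcal X|$. Its perspective $\varphi_P$ is therefore convex, and
$$0\le\varphi_P(s')-\varphi_P(s)\le c\,(s'-s)\qquad(0\le s\le s'\le1).\tag{5}$$
For the upper bound, write $\Delta/s'$ as a convex combination of $\Delta/s$ and $0$. Also, $\varphi_P(s)$ is continuous in $P$ uniformly in $s$, so (2) and (3) are continuous in $P$.

The type covering lemma states that a type class of length $z\ge z_0(d,\delta)$ and type $P'$ can be covered, at any distortion level $\Delta'\geq0$, by at most $\exp\{z(R(P',\Delta')+\delta)\}$ vectors. Shorter classes have bounded size. Hence there is a sequence $\delta_N\to0$ such that, for all $1\le z\le N$, we can fix a covering of each $\mathcal T_{P'}^z$ with *total* distortion at most $N\Delta$ and size at most
$$\exp\{zR(P',N\Delta/z)+N\delta_N\}.\tag{6}$$

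A *run* of a set $B\subseteq[j]$ is a maximal interval of consecutive integers in it. Let $\nu(B)$ be the number of runs of $B$ that do not contain $j$. This is also the number of runs of $[j]\setminus B$ that do not contain $1$.

Let $(\tau,\mu)$ be a pair covered by either theorem, and put $V=V_{\tau,\mu}$. We prove
$$\mathcal R_G^{\tau,\mu}\supseteq\widetilde{\mathcal R}(V)\supseteq\mathcal R_G^{\tau,\mu}.\tag{7}$$

### A. The first inclusion: a guessing strategy

Fix a sequence of ciphers of class $(\tau,\mu)$ and their decipherers. The wiretapper will try short descriptions of the message first, as in guessing by length functions [18]. A *description* is a binary string with four parts:

1. a list of time intervals $[t,t']$ and a list of pairs (position, letter);
2. the state $\sigma_t$ for each listed interval with $t>0$;
3. the key bits read at steps $t+1,\dots,t'$ of these intervals, each given only at its first use;
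4. the type of the message on the positions still unknown, and an index in the covering (6) for that type.

From $w$ and the first three parts, the wiretapper replays the decipherer on each interval and learns everything written at steps $t,\dots,t'$. The replay supplies the key addresses and shows where the third part ends. It also determines the set $Z$ of positions that are neither written nor listed.

The wiretapper puts letters of zero distortion outside $Z$, and the vector named by the fourth part on $Z$. A malformed string produces an arbitrary guess. Let $\ell(\mathbf x,w)$ be the least length of a string whose guess is within distortion $\Delta$ of $\mathbf x$.

**Proposition 1.** *There is a sequence $\varepsilon_N\to0$ such that, for every key $\mathbf u$ and every message $\mathbf x$ of any type $P$,*
$$\ell(\mathbf x,f_N(\mathbf x,\mathbf u))\le N(V(P)+\varepsilon_N).$$

*Proof.* Fix $\mathbf x$, $\mathbf u$ and integers $0\le p\le j$ with $j\ge1$. If $p>0$, let $Q$ attain $R(P,j\Delta/p)$, let $PQ$ be its output PD, and for the letters occurring in $\mathbf x$ put
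$$a(x)=\sum_{\hat x}Q(\hat x|x)d(x,\hat x),\qquad b(x)=D(Q(\cdot|x)\,\|\,PQ).$$
If $p=0$, put $a=b=0$. In both cases $a,b\ge0$. With $\bar a=\sum_na(x_n)$ we have
$$\frac pj\,\bar a\le N\Delta,\qquad \frac pj\sum_nb(x_n)=N\varphi_P(p/j).\tag{8}$$

We cut the computation into $j$ pieces of nearly equal $a$-weight. Number the letters in the order in which they are written. Put $n_0=0$ and $n_j=N$. For $0<i<j$, let $n_i$ be the least $n\ge0$ such that the first $n$ written letters have $a$-weight at least $i\bar a/j$. Let $t_i$ be the step at which letter number $n_i$ is written, with $t_i=0$ if $n_i=0$. *Piece $i$* consists of the letters numbered $n_{i-1}+1,\dots,n_i$ and the steps $t_{i-1}+1,\dots,t_i$. It may be empty.

Choose a set $B\subseteq[j]$ of $p$ pieces to be guessed blindly. Let $\beta(B)$ be the $b$-weight of their letters, and let $\kappa(B)$ be the number of distinct key addresses read in the other pieces. Build a description as follows.

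For each run $\{i+1,\dots,i'\}$ of $[j]\setminus B$, list the interval $[t_i,t_{i'}]$. Its replay reveals all letters of that run. Altogether this needs at most $\nu(B)$ states and $\kappa(B)$ key bits.

For each run $\{i+1,\dots,i'\}$ of $B$ that contains letters, list its last letter and that letter's position. By the choice of $n_i$ and $n_{i'}$, the other letters of the run have $a$-weight at most $(i'-i)\bar a/j$.

The unknown set $Z$ thus lies in the pieces of $B$, and by (8) its $a$-weight is at most $N\Delta$. Suppose that $z=|Z|>0$, and let $P'$ be the type of $\mathbf x$ on $Z$. Then $\mathsf E_{P',Q}d\le N\Delta/z$, so
$$zR(P',N\Delta/z)\le zI_{P',Q}(X\wedge\hat X)\le\sum_{n\in Z}b(x_n)\le\beta(B).$$
The middle inequality holds because the difference of its sides is $zD(P'Q\|PQ)$.

Each of the two lists has at most $\nu(B)+1$ entries, and $T=O(N)$. By (6),
$$\ell(\mathbf x,w)\le\kappa(B)+\beta(B)+\nu(B)S+C(\nu(B)+1)\log N+N\delta_N,\tag{9}$$
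where $C$ does not depend on $N,\mathbf x,\mathbf u,p,j$ or $B$. It remains to average (9) over a suitable random $B$.

*The case of Theorem 1.* Let $B$ be a uniformly chosen cyclic shift of $\{1,\dots,p\}$ in $[j]$. Every piece lies in $B$ with probability $p/j$. Since $T\le K$,
$$\mathsf E\kappa(B)\le(1-p/j)K,\qquad \mathsf E\beta(B)=N\varphi_P(p/j).$$
Moreover, $\nu(B)\le1$ for all $j$ shifts, and $\nu(B)=0$ for the shift that ends at $j$. Hence $\mathsf E\nu(B)\le1-1/j$, and
$$\ell(\mathbf x,w)\le(1-p/j)K+N\varphi_P(p/j)+(1-1/j)S+2C\log N+N\delta_N.$$
The error terms are uniform in $p$ and $j$, so we may take the infimum and obtain (2).

*The case of Theorem 2.* Fix $j\ge\tau+1$, and let $B$ be a uniformly chosen $p$-subset of $[j]$. Again $\mathsf E\beta(B)=N\varphi_P(p/j)$. An address read in exactly $r$ pieces is not counted in $\kappa(B)$ with probability
$$\gamma(r)=\binom{j-r}{j-p}\Big/\binom{j}{j-p}.$$
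This sequence is nonincreasing and convex on $0\le r\le j$. The mean of $r$ over the $K$ addresses is at most $\tau$. Jensen's inequality for the piecewise linear interpolation of $\gamma$ gives
$$\mathsf E\kappa(B)\le K\,[1-(1-\theta)\gamma(q)-\theta\gamma(q+1)].$$

Comparing sampling with and without replacement gives $\gamma(r)\ge(p/j)^r-r^2/j$. Let $s$ attain (3), and take $p=\lfloor js\rfloor$. By (5), (9) and $0\le\psi_\tau'\le\tau$,
$$\ell(\mathbf x,w)\le(1-\psi_\tau(s))K+N\varphi_P(s)+\frac{\tau+(\tau+1)^2}{j}K+j(S+C\log N)+N\delta_N.$$
Here $S=o(N)$. Divide by $N$, let $N\to\infty$, and then let $j\to\infty$. ∎

The wiretapper goes through all binary strings in order of length. By Proposition 1, a message of type $P$ is then found within $2\exp\{N(V(P)+\varepsilon_N)\}$ guesses. Put $E_N=E+|\mathcal X|N^{-1}\log(N+1)$, and stop after
$$L(N)=\Big\lceil2\exp\Big\{N\Big(\max_{P\in\alpha(P^*,E_N)}V(P)+\varepsilon_N\Big)\Big\}\Big\rceil$$
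guesses. The types outside $\alpha(P^*,E_N)$ have total probability at most $\exp\{-NE\}$, so (1) holds. Furthermore,
$$\mathsf EG_N\le2(N+1)^{|\mathcal X|}\exp\Big\{N\max_{P\in\alpha(P^*,E_N)}[V(P)-D(P\|P^*)+\varepsilon_N]\Big\}+(L(N)+1)\exp\{-NE\}.$$
By continuity and compactness, the maxima converge to those over $\alpha(P^*,E)$. On that set $V(P)-E\le V(P)-D(P\|P^*)$, so the last term does not increase the exponent. This proves the first inclusion in (7).

### B. The second inclusion: optimal ciphers

Put $m=\lceil\log N\rceil$ and $n=\lfloor N/m\rfloor$. Split the message into blocks $\mathbf x^1,\dots,\mathbf x^m$ of length $n$. The remaining letters, fewer than $m$, are sent unchanged.

For every type $P$ of length $n$ we shall specify linear maps
$$\Gamma_1^P,\dots,\Gamma_m^P:\mathbb F_2^K\to\mathbb F_2^S.$$
For each $i\in[m]$ and $\sigma\in\mathbb F_2^S$, let $\pi_{i,\sigma}$ be a permutation of $\mathcal X^n$ that preserves every type class. The cipher is
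$$w^i=\pi_{i,\Gamma_i^P\mathbf u}(\mathbf x^i),\qquad P=\text{type of }\mathbf x^1.\tag{10}$$
The decipherer knows $P$, since it is also the type of $w^1$.

For $A\subseteq[m]$, let $\rho_P(A)$ be the rank of the map $\mathbf u\mapsto(\Gamma_i^P\mathbf u)_{i\in A}$. Put
$$Y_N(P)=\min_{A\subseteq[m]}\big[N^{-1}\rho_P(A)+\varphi_P(1-|A|/m)\big].$$

**Proposition 2.** *The permutations can be chosen so that, for every type $P$, every $w$ whose $m$ blocks all have type $P$, and every $\hat{\mathbf x}$,*
$$\Pr\{d(\mathbf X,\hat{\mathbf x})\le\Delta\mid W=w\}\le\exp\{-NY_N(P)+O(\log^2N)\}.$$
*The error term is uniform in $P$, $w$ and $\hat{\mathbf x}$.*

*Proof.* We use high moments, in the manner of the subgraph-count bounds of Janson, Oleszkiewicz and Ruciński [19]. Choose all permutations independently and uniformly. Fix $P,w,\hat{\mathbf x}$, and omit the superscript $P$.

Every key deciphers $w$ to a vector $\mathbf x(\mathbf u)$. All these vectors have the same type, so $\mathbf U$ is uniform given $W=w$. Call $\mathbf u$ *good* if $d(\mathbf x(\mathbf u),\hat{\mathbf x})\le\Delta$, and let $F$ be the number of good keys. We must bound $2^{-K}F$.

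Take $k\ge1$ specified blocks, independent and uniform on $\mathcal T_P^n$. Their concatenation has type $P$, and each of its values has probability at most $(n+1)^{k|\mathcal X|}\exp\{-knH_P(X)\}$. Summing over joint types shows that their total distortion from the corresponding blocks of $\hat{\mathbf x}$ is at most $N\Delta$ with probability at most
$$(N+1)^{m|\mathcal X|+|\mathcal X||\hat{\mathcal X}|}\exp\{-knR(P,N\Delta/(kn))\}.$$
Since $0\le k/m-kn/N\le m/N$, inequality (5) bounds this by
$$\eta_k=\exp\{-N\varphi_P(k/m)+O(\log^2N)\}.$$
Put $\eta_0=1$.

Let $r=\lceil N\log(|\mathcal X||\hat{\mathcal X}|)\rceil+1$, and fix keys $\mathbf u_1,\dots,\mathbf u_{l-1}$ with $l\le r$. For any key $\mathbf u$ define
$$A(\mathbf u)=\{i:\ \Gamma_i\mathbf u=\Gamma_i\mathbf u_h\text{ for some }h<l\}.$$
This set does not depend on the permutations. At most $r^{|A|}2^{K-\rho_P(A)}$ keys have $A(\mathbf u)=A$.

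The blocks of $\mathbf x(\mathbf u)$ outside $A(\mathbf u)$ use permutations that none of the earlier keys uses. They are therefore independent and uniform, conditionally on $\mathbf x(\mathbf u_1),\dots,\mathbf x(\mathbf u_{l-1})$. Since $d\ge0$, the conditional probability that $\mathbf u$ is good is at most $\eta_{m-|A(\mathbf u)|}$.

Expand $F^r$ as a sum over $r$-tuples of keys, and sum successively over $\mathbf u_r,\dots,\mathbf u_1$. This gives $\mathsf EF^r\le F_0^r$, where
$$F_0=\sum_{A\subseteq[m]}r^{|A|}2^{K-\rho_P(A)}\eta_{m-|A|}\le(r+1)^m\,2^K\exp\{-NY_N(P)+O(\log^2N)\}.$$
By Markov's inequality, $\Pr\{F>2F_0\}\le2^{-r}$. There are at most $2^{r-1}$ pairs $(w,\hat{\mathbf x})$, so some choice of permutations satisfies $F\le2F_0$ for all of them. Finally, $m\log(r+1)=O(\log^2N)$. ∎

We now choose maps that can be computed within the prescribed resources and satisfy
$$Y_N(P)\ge V(P)-o(1)\quad\text{uniformly in }P.\tag{11}$$

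*The case of Theorem 1.* We must decide what fraction $\lambda_i$ of the key to read just before block $i$. The next proposition shows that a single schedule withstands every choice of the blind set.

**Proposition 3.** *For every $m$ and $P$ there is a PD $\lambda$ on $[m]$ such that, for all $B\subseteq[m]$,*
$$R_K(1-\lambda(B))+\mu\nu(B)+\varphi_P(|B|/m)\ge V_{1,\mu}(P).\tag{12}$$

*Proof.* By the minimax theorem, it suffices to show that every random set $B$ satisfies
$$R_K\big(1-\min_i\Pr\{i\in B\}\big)+\mathsf E\big[\mu\nu(B)+\varphi_P(|B|/m)\big]\ge V_{1,\mu}(P).$$
By continuity we may assume that the probabilities are rational. Then $B$ is uniform on a list $B_1,\dots,B_J$, with repetitions allowed. Put $M=\min_i|\{l:i\in B_l\}|$. We must prove
$$(J-M)R_K+\sum_{l=1}^J\big[\mu\nu(B_l)+\varphi_P(|B_l|/m)\big]\ge JV_{1,\mu}(P).\tag{13}$$

Scan the positions $i=m,m-1,\dots,1$. During the scan, keep $M$ tokens on distinct indices $l$ for which $i\in B_l$. At the start, place them on the $M$ sets whose runs containing $m$ are longest. A token stays on its set as long as that set contains the current position. Otherwise it moves to an unoccupied set that does. The definition of $M$ guarantees that such a set is available.

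Each move enters a run of some $B_l$. A token leaves a run only after the scan has passed it, so no move enters a run that has been occupied before. An initially unoccupied run containing $m$ is no longer than any initially occupied one, so the scan has passed it by the time of the first move. The moves therefore enter distinct runs, none of which contains $m$. Their number is at most $\sum_l\nu(B_l)$.

Form a multigraph on $[J]$ with one edge for each move, joining the index left to the index entered. Each token remains in one connected component. Consider a component $\mathcal C$ with $j$ vertices and $p$ tokens. Then $p\le j$, and $\mathcal C$ has at least $j-1$ edges. Every position belongs to at least $p$ of its sets, so $\sum_{l\in\mathcal C}|B_l|\ge pm$. Convexity and monotonicity give
$$\sum_{l\in\mathcal C}\varphi_P(|B_l|/m)\ge j\varphi_P(p/j).$$
Consequently the left side of (13) is at least
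$$\sum_{\mathcal C}\big[(j-p)R_K+(j-1)\mu+j\varphi_P(p/j)\big].$$
By (2), each summand is at least $jV_{1,\mu}(P)$. The component sizes $j$ add up to $J$, and (13) follows. ∎

Take $S=\lceil N(\mu+c/m)\rceil$, so that $S/N\to\mu$. The state is a register of $S$ binary cells. At step $t$ the decipherer reads $u_t$ and adds it modulo 2 to cell $t\bmod S$. With $\lambda$ from Proposition 3, put
$$t_0=0,\qquad t_i=\lfloor K(\lambda_1+\dots+\lambda_i)\rfloor,\qquad\Gamma_i^P\mathbf u=\sigma_{t_i}.$$
Block $i$ is written at step $t_i$, and the unchanged letters at step $0$. The cipher is thus of class $(1,\mu)$.

Let $A=\{i_1<\dots<i_h\}$, possibly empty, and put $i_0=0$. The increments $\sigma_{t_{i_l}}-\sigma_{t_{i_{l-1}}}$ depend on disjoint intervals of the key. An interval of $k$ key bits gives an increment of rank $\min(S,k)$. Hence
$$\rho_P(A)=\sum_{l=1}^h\min(S,\ t_{i_l}-t_{i_{l-1}}).$$

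Call the interval of blocks $(i_{l-1},i_l]$ *saturated* if $t_{i_l}-t_{i_{l-1}}>S$. Let $e$ be the number of saturated intervals, and let $B$ be their union together with $(i_h,m]$. Then
$$\nu(B)\le e,\qquad|B|\le m-|A|+e,\qquad\rho_P(A)\ge eS+K(1-\lambda(B))-m.$$
By (5), $\varphi_P(1-|A|/m)\ge\varphi_P(|B|/m)-ec/m$. The extra $Nc/m$ cells of the register compensate for this loss, and we obtain
$$\frac{\rho_P(A)}N+\varphi_P\Big(1-\frac{|A|}m\Big)\ge\frac KN(1-\lambda(B))+\mu\nu(B)+\varphi_P\Big(\frac{|B|}m\Big)-\frac mN.$$
Now (12) gives (11).

*The case of Theorem 2.* Assign disjoint groups of key bits to ordered tuples of blocks. Each tuple in $[m]^q$ receives $\lfloor(1-\theta)K/m^q\rfloor$ bits, and each tuple in $[m]^{q+1}$ receives $\lfloor\theta K/m^{q+1}\rfloor$ bits. Let $\Gamma_i^P\mathbf u$ list the bits of all groups whose tuples contain $i$, padded with zeros to length $S$.

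The decipherer reads these bits, writes block $i$, and clears the register when it begins the next block. The total number of reads is at most
$$q(1-\theta)K+(q+1)\theta K=\tau K.$$
By symmetry, $S=\lceil\tau K/m\rceil=o(N)$ cells suffice. The cipher is thus of class $(\tau,0)$.

For $s=1-|A|/m$, exactly a fraction $s^k$ of the tuples of length $k$ avoids $A$. Therefore
$$\rho_P(A)\ge(1-\psi_\tau(s))K-2m^{q+1},$$
and (11) follows from (3).

In both constructions the encipherer can run the same register, applying the permutations in place of their inverses.

It remains to pass from one guess to a strategy. Let $(R_L,R)$ be achievable, and take the corresponding strategies against the ciphers (10). Fix $P$ with $D(P\|P^*)<E$, and choose types $P_n\to P$ of length $n$. Let $\Omega$ be the event that all $m$ blocks have type $P_n$. This event is determined by $W$, and
$$\Pr\Omega\ge\exp\{-ND(P\|P^*)-o(N)\}.$$

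By Proposition 2, (11) and continuity of $V$, each guess succeeds given $\Omega$ with probability at most
$$\eta=\exp\{-NV(P)+o(N)\}.$$
By (1), the probability of failure given $\Omega$ tends to zero. Hence $L(N)\eta\ge1/2$ for large $N$, which gives
$$R_L\ge V(P).$$
Put $l=\lfloor1/(2\eta)\rfloor\le L(N)$. Then $\Pr\{G_N>l\mid\Omega\}\ge1/2$, so $\mathsf EG_N\ge\Pr\Omega/(4\eta)$. This gives
$$R\ge V(P)-D(P\|P^*).$$

Every PD in $\alpha(P^*,E)$ is a limit of PDs with divergence less than $E$, as one sees by mixing it with $P^*$. By continuity, both inequalities hold on all of $\alpha(P^*,E)$. This proves the second inclusion in (7), and with it Theorems 1 and 2. ∎
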